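\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:}}

\begin{document}

\title{The Price of a Wrong Pre-estimate in\\ Multi-Slot Bandit Mechanisms for Sponsored Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sponsored search auction, $k$ advertisers compete for $m$ slots over $T$ rounds while the search engine learns the click probabilities. Das Sarma, Gujar and Narahari studied a setting in which every advertiser evaluates her slots by a fixed pre-estimate of these probabilities, known to the search engine. They left the regret in this setting open. We ask what fraction of the true optimal welfare a truthful mechanism can secure when the pre-estimate may rank the slots wrongly. We assume positive pre-estimates, bounded values, a known horizon, and that every slot is filled. The answer depends on the load $\lambda=m/k$ and on the distortion $D$, the largest factor by which the pre-estimate misjudges the ratio between two slots that it ranks in the wrong order. Our results are as follows.
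(1) When the true click probabilities are \emph{separable}, a deterministic truthful mechanism secures, up to an additive $\tilde O(T^{2/3})$, the fraction
\[
R=\Big(\sqrt{p/D}+\sqrt{(1-p)(1-1/D)}\Big)^2,\qquad p=\max\Big\{\lambda,\ \tfrac12\big(1+D^{-1/2}\big)\Big\}.
\]
If $k\ge 2m$, this is at least one half, however wrong the pre-estimate is.
(2) For finite $D$, no truthful mechanism can guarantee more than $R+\sqrt D/m$, even if it is randomized and is told the true probabilities. Thus $R$ is the optimal guarantee as $m\to\infty$.
(3) \emph{Weakly pointwise monotone} mechanisms, which the earlier paper describes as the only truthful ones, cannot guarantee more than $1/(1+\ln D)$ uniformly in $m$. That condition is therefore not necessary, and imposing it costs an unbounded factor.
(4) When the true probabilities are \emph{unconstrained}, a deterministic truthful mechanism secures the fraction $\max\{1/D,(1-\lambda)/3\}\ge R/8$, with the same additive term.
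\end{abstract}

\section{Introduction}

A search engine sells the advertising slots on its results page by auction. Each advertiser has a private value for a click, and the chance of a click depends on both the ad and the slot. These click probabilities, or clickthrough rates (CTRs), have to be learned by displaying the ads. A multi-armed bandit (MAB) mechanism does this learning while keeping it in each advertiser's interest to bid her value.

Das Sarma, Gujar and Narahari \cite{DGN} studied MAB mechanisms with several slots. They argued that, for unconstrained CTRs, truthfulness with respect to the realized clicks forces linear regret. One of the remedies they proposed uses a \emph{pre-estimate} of the CTRs, taken for instance from past auctions. The advertisers believe the pre-estimate, and both their utilities and their payments are computed from it. The search engine meanwhile learns the true CTRs and uses them to improve the allocation. The authors remark that the pre-estimate could be replaced by arbitrary weights. They do not analyse the regret of this setting.

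There is a tension here that no amount of learning removes. Truthfulness requires a higher bid to buy at least as much of what the advertiser \emph{believes} to be valuable. Welfare requires it to buy more of what \emph{is} valuable. If the search engine discovers that the slot everyone considers worst is in fact the best, it cannot simply hand that slot to the highest bidder. This paper determines how much welfare is lost in this way.

\subsection{Related Work}

For one slot, Babaioff, Sharma and Slivkins \cite{BSS} and Devanur and Kakade \cite{DK} showed that deterministic truthful MAB mechanisms have regret of order $T^{2/3}$, in welfare and in revenue respectively. Babaioff, Kleinberg and Slivkins \cite{BKS} obtained welfare regret $\tilde O(\sqrt T)$ from a randomized transformation that supplies payments for any monotone allocation rule. Wilkens and Sivan \cite{WS} applied this transformation to multi-slot auctions with inaccurate CTR estimates. It removes the difficulty of computing payments. Our impossibility results come from monotonicity itself, so it does not circumvent them.

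Gatti, Lazaric, Rocco and Trov\`o \cite{GLRT} gave truthful multi-slot mechanisms with regret $\tilde O(T^{2/3})$ in several models, and linear lower bounds in others. In their separable model the order of the slots is known, and the advertisers' utilities are computed from the true click process.

Two papers consider disagreement about CTRs. Goel and Munagala \cite{GM} let the advertiser and the auctioneer hold different priors on the quality of an ad, with common slot effects. D\"utting, Fischer and Parkes \cite{DFP} let the auctioneer use wrong slot weights, in the correct order, and ask when standard auctions have an efficient equilibrium. In our setting the wrong weights are the advertisers', and the whole difficulty comes from their order. The closest work is thus Section 3.3 of \cite{DGN}, and we know of no earlier welfare bounds for its model with a misordered pre-estimate.

\subsection{Our Contributions}

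In Section \ref{ssec:sep} we assume that the true CTRs are separable. The agent effects, the slot effects and the order of the slots are all unknown, and the pre-estimate is an arbitrary positive matrix. We give a deterministic truthful mechanism that secures the fraction $R=R(D,\lambda)$ of the optimal welfare, without knowing $D$. Three special cases are
\[
R=\frac{1+D^{-1/2}}{2}\ \text{ if }k\ge 2m,\qquad R=\frac1D\ \text{ if }k=m,\qquad R=\min\Big\{\frac12,\,1-\frac mk\Big\}\ \text{ if }D=\infty .
\]
So competition protects the search engine against a bad pre-estimate.

In Section \ref{ssec:lower} we show that $R(D,\lambda)$ cannot be improved as $m\to\infty$, for any distortion and any load. The hard instance has identical ads and a single misjudged slot.

In Section \ref{ssec:pointwise} we consider weak pointwise monotonicity, which Proposition 3.2 of \cite{DGN} states to be necessary for truthfulness. We show that it limits the guarantee to $1/(1+\ln D)$ when there are many slots.

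In Section \ref{ssec:general} we drop separability and secure the fraction $\max\{1/D,(1-\lambda)/3\}$. This equals $R$ when $D=1$ or $k=m$, and is always at least $R/8$. We do not determine the exact guarantee for unconstrained CTRs in the other cases. Table \ref{tab:results} collects the results.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
True CTRs & Mechanisms & Fraction achieved & Limit for large $m$\\
\hline
Separable & Truthful & $R(D,\lambda)$ & $R(D,\lambda)$\\
Separable & Weakly pointwise monotone & not studied & $1/(1+\ln D)$\\
Unconstrained & Truthful & $\max\{1/D,(1-\lambda)/3\}$ & $R(D,\lambda)$\\
Unconstrained, $D=1$ & Truthful & $1$, with regret $\tilde O(T^{2/3})$ & $1$\\
\hline
\end{tabular}
\caption{Results. The last column is an upper bound on the fraction that can be guaranteed.}
\label{tab:results}
\end{table}

We use bid-independent exploration as in \cite{BSS,DK}, the payment formula of \cite{Myerson,AT}, and the sharing of slots over time as in ad slot scheduling \cite{FMNP}. The new ingredient is to fix each advertiser's \emph{believed} number of clicks by a monotone procedure, and then to exchange overrated slots for underrated ones at exactly the rate she believes in. A related device, omitting ads in order to restore monotonicity, is used by Liu et al.\ \cite{Liu} in a cascade model with known CTRs. For unconstrained CTRs, our monotone procedure is deferred acceptance \cite{GS}, through a property proved by Balinski and S\"onmez \cite{BS}.

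Section \ref{sec:num} gives a numerical illustration and Section \ref{sec:con} concludes.

\section{System Set up and Notation}

There are $k$ agents and $m$ slots, with $2\le m\le k$. Agent $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ at the start. In each of $T$ rounds the mechanism chooses an \emph{assignment}, which gives every slot to exactly one agent and every agent at most one slot. We write $A_{ij}(t)=1$ if agent $i$ has slot $j$ in round $t$, and $A_{ij}(t)=0$ otherwise.

The realization $\rho$ has a bit $\rho_{ij}(t)$ that records whether this impression would be clicked. The rounds are independent, and $\mathbb E\rho_{ij}(t)=\mu_{ij}$ is the true CTR. The mechanism sees $\rho_{ij}(t)$ only if $A_{ij}(t)=1$. Its assignments and its final payments $P_i$ may depend only on the bids and on the bits it has seen.

The pre-estimate is a matrix $w$ with positive entries. (In \cite{DGN} it is called $\mu$, a letter we reserve for the truth.) The mechanism knows $w$ and $T$. For a nonnegative vector $c$, we write $|c|$ for the sum of its entries. Table \ref{tab:notation} lists the remaining notation.

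\begin{table}[htb]
\centering\small
\begin{tabular}{|c|l|}
\hline
$\lambda$ & $m/k$, the load\\
$w_i,\ \mu_i,\ x_i$ & Row $i$ of the matrices $w$, $\mu$, $x$\\
$W_i(b,\rho)$ & $\sum_t\sum_j w_{ij}A_{ij}(t)$, the believed clicks of agent $i$\\
$\SW_T(b,\mu)$ & $\mathbb E\sum_t\sum_{i,j}b_i\mu_{ij}A_{ij}(t)$, the true welfare when values and bids equal $b$\\
$\val(b,\mu,x)$ & $\sum_{i,j}b_i\mu_{ij}x_{ij}$, the welfare per round of an allocation $x$\\
$\OPT(b,\mu)$ & The largest welfare per round of any assignment\\
\hline
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\subsection{Important Notions and Definitions}

The first two definitions are from \cite{DGN}, where the first is called truthfulness in expectation over the pre-estimate.

\begin{definition}[Truthfulness]
A mechanism is \emph{$w$-truthful} if, for all $i$, $v_i$, $b_{-i}$ and $\rho$, the bid $b_i=v_i$ maximizes $v_iW_i(b,\rho)-P_i(b,\rho)$. For a randomized mechanism, this utility is first averaged over the mechanism's coins.
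\end{definition}

\begin{definition}[Weak Pointwise Monotonicity]
A mechanism is \emph{weakly pointwise monotone} if the following holds for all $i$, $b_{-i}$, $\rho$, $t$ and outcomes of its coins. If agent $i$ has slot $j$ in round $t$, then with any higher bid she has a slot $j'\le j$ in round $t$.
\end{definition}

\begin{definition}[Welfare Ratio]
A mechanism, given for every horizon $T$, has \emph{ratio} $\gamma\ge0$ on $(w,\mu)$ if $\liminf_{T\to\infty}\SW_T(b,\mu)/T\ge\gamma\,\OPT(b,\mu)$ for every $b$. The regret is $T\cdot\OPT-\SW_T$, so sublinear regret requires ratio $1$.
\end{definition}

\begin{definition}[Separable CTRs]
The matrix $\mu$ is \emph{separable} if $\mu_{ij}=\alpha_i\beta_j$ for some $\alpha_i,\beta_j\in[0,1]$. No order is assumed on the $\beta_j$.
\end{definition}

\begin{definition}[Distortion]
A pair of slots $(j,j')$ is an \emph{inversion} for agent $i$ if $w_{ij}>w_{ij'}$ and $\mu_{ij}<\mu_{ij'}$. The \emph{distortion} $D(w,\mu)\in[1,\infty]$ is the maximum of
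\[
\frac{w_{ij}}{w_{ij'}}\cdot\frac{\mu_{ij'}}{\mu_{ij}}
\]
over all agents and their inversions. It is $1$ if there is no inversion.
\end{definition}

Errors that preserve the order of the slots do not contribute to $D$, however large they are. If every $w_{ij}$ is within a factor $C$ of $\mu_{ij}$, then $D\le C^2$.

\begin{definition}[Fractional Rule]
A \emph{fractional allocation} is a nonnegative $k\times m$ matrix whose columns sum to $1$ and whose rows sum to at most $1$. A \emph{fractional rule} maps bid vectors $b$ to fractional allocations $x(b)$. We call $w_i\cdot x_i(b)$ the \emph{level} of agent $i$. The rule is \emph{$w$-monotone} if each agent's level is nondecreasing in her own bid.
\end{definition}

With the convention $1/\infty=0$, put
\begin{equation}\label{eq:R}
p=\max\Big\{\lambda,\frac{1+D^{-1/2}}2\Big\},\qquad R(D,\lambda)=\Big(\sqrt{p/D}+\sqrt{(1-p)(1-1/D)}\Big)^2 .
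\end{equation}
Write $1/D=\cos^2\theta$ and $\lambda=\cos^2\varphi$ with $\theta,\varphi\in[0,\pi/2]$. Then
\[
p=\cos^2\big(\min\{\varphi,\theta/2\}\big),\qquad R=\cos^2\big(\max\{\theta-\varphi,\theta/2\}\big).
\]
Hence $R\le p$, and $R$ is continuous and nonincreasing in $D$. Moreover $R=p$ whenever $\lambda\le(1+D^{-1/2})/2$.

\section{Welfare Guarantees of Truthful MAB Mechanisms}

We begin with three claims. The first two let us pass between mechanisms and fractional rules. The third is the inequality from which the formula for $R$ arises.

\begin{claim}\label{clm:torule}
Let a mechanism have ratio $\gamma$ on $(w,\mu)$, and let $B$ be a finite set of bid vectors. There is a fractional rule $x$ on $B$ with $\val(b,\mu,x(b))\ge\gamma\,\OPT(b,\mu)$ for all $b\in B$, such that:
\begin{itemize}
\item[(i)] if the mechanism is $w$-truthful, then $x$ is $w$-monotone;
\item[(ii)] if the mechanism is weakly pointwise monotone, then $\sum_{j\le h}x_{ij}(b)$ is nondecreasing in $b_i$ for all $i$ and $h$.
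\end{itemize}
\end{claim}

\begin{proof}
Let $x^T(b)=\frac1T\,\mathbb E\sum_tA(t)$. This is a fractional allocation with welfare $\SW_T(b,\mu)/T$. For (i), add the incentive constraints between two bids $b_i<b_i^+$. They show that $W_i$, averaged over the coins, is at least as large at $b_i^+$ as at $b_i$. Averaging over $\rho$ shows that $x^T$ is $w$-monotone. For (ii), each sum $\sum_{j\le h}A_{ij}(t)$ is nondecreasing in $b_i$, and so is its average. Since $B$ is finite, we can take $x$ to be a limit of $x^T$ along a subsequence.
\end{proof}

\begin{claim}\label{clm:tomech}
Fix $w$, a nonempty closed set $\mathcal C\subseteq[0,1]^{k\times m}$ and a nonincreasing function $f:[1,\infty]\to[0,1]$. Suppose that for each $\nu\in\mathcal C$ there is a $w$-monotone fractional rule $x^\nu$ with
\[
\val(b,\nu,x^\nu(b))\ge f(D(w,\nu))\,\OPT(b,\nu)\quad\text{for all }b.
\]
Then there is a deterministic $w$-truthful mechanism, with $0\le P_i\le b_iW_i$, such that for all $\mu\in\mathcal C$ and all $b$,
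\begin{equation}\label{eq:guarantee}
\SW_T(b,\mu)\ge f(D(w,\mu))\cdot T\cdot\OPT(b,\mu)-O\big(T^{2/3}(\ln T)^{1/3}\big).
\end{equation}
The hidden constant depends only on $k$ and $m$.
\end{claim}

\begin{proof}
Step 1 defines the mechanism, Step 2 proves truthfulness and Step 3 bounds the welfare. Add $k-m$ dummy slots with $w_{ij}=\mu_{ij}=0$. Assignments then extend to permutations, and fractional allocations to doubly stochastic matrices. Let
\[
T_0=\lceil T^{2/3}(\ln T)^{1/3}\rceil,\quad \varepsilon=\sqrt{(\ln T)/T_0},\quad G=\lceil T^{1/3}\rceil,\quad T'=T-kT_0-2k^2G .
\]
We may assume $T'>0$. Otherwise $T$ is bounded in terms of $k$, and a fixed assignment with no payments suffices. Put $g_i=\lfloor Gb_i\rfloor$. All choices below are made by fixed deterministic rules.

\step{1} The mechanism has three phases.

\emph{Exploration.} Play each of the $k$ cyclic permutations $T_0$ times, and let $\bar\mu$ be the empirical CTRs. Among the $\nu\in\mathcal C$ with $\|\nu-\bar\mu\|_\infty\le\varepsilon$, choose one of least distortion. If there is none, choose any $\nu\in\mathcal C$. The minimum is attained because each set $\{\nu:D(w,\nu)\le d\}$ is closed. Indeed, for finite $d\ge1$ it is defined by the conditions ``$\nu_{ij}\ge\nu_{ij'}$ or $w_{ij}\nu_{ij'}\le d\,w_{ij'}\nu_{ij}$'', one for each triple with $w_{ij}>w_{ij'}$.

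\emph{Bonus.} For each agent $i$ fix two permutations, one giving her a slot of largest $w_{ij}$ and one a slot of smallest $w_{ij}$, dummy slots included. Let $\Delta_i$ be the difference between these two weights. In a block of $2kG$ rounds set aside for $i$, play the first permutation $2kg_i$ times and the second in the remaining rounds.

\emph{Exploitation.} Let $X$ be a doubly stochastic extension of $x^\nu(g/G)$. By integrality of flows there is a nonnegative integer matrix $N$, with all row and column sums equal to $T'$, such that $|N_{ij}-T'X_{ij}|\le1$. By K\H{o}nig's theorem, $N$ is a sum of $T'$ permutation matrices. Play these permutations.

\step{2} Let agent $i$ raise her bid. If $g_i$ is unchanged, so is the allocation. Otherwise her own bonus block gives her at least $2k\Delta_i$ more believed clicks, while the other blocks and the exploration phase are unchanged. The entries of $N_i-T'X_i$ sum to zero and lie in $[-1,1]$, so $|w_i\cdot N_i-T'w_i\cdot X_i|\le k\Delta_i$. Since $x^\nu$ is $w$-monotone, she loses at most $2k\Delta_i$ believed clicks in the exploitation phase. Thus $W_i$ is nondecreasing in $b_i$. By \cite{Myerson,AT}, the payment
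\[
P_i(b,\rho)=b_iW_i(b,\rho)-\int_0^{b_i}W_i(u,b_{-i},\rho)\,du
\]
makes the mechanism $w$-truthful, and it lies in $[0,b_iW_i]$. It depends on $\rho$ only through the exploration bits, which are observed under every bid vector. So the mechanism can compute it.

\step{3} By Hoeffding's inequality, $\|\mu-\bar\mu\|_\infty\le\varepsilon$ with probability at least $1-2km/T^2$. On this event $D(w,\nu)\le D(w,\mu)$ and $\|\nu-\mu\|_\infty\le2\varepsilon$. Replacing $(b,\mu)$ by $(g/G,\nu)$ then changes the welfare of any fractional allocation by at most $m(2\varepsilon+1/G)$. So the exploitation phase yields at least
\[
T'\big[f(D(w,\mu))\,\OPT(b,\mu)-2m(2\varepsilon+1/G)\big]-km .
\]
Since $\OPT\le m$, and both $T-T'$ and $T(\varepsilon+1/G)$ are $O(T^{2/3}(\ln T)^{1/3})$, this gives (\ref{eq:guarantee}).
\end{proof}

For $r\in(0,1)$, $s\in[0,1]$ and real $q$, define
\[
\Phi_q(r,s)=s+(1-s)\,\frac{1-q}{1-r}.
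\]
To interpret this, take an overrated slot with weight $1$ and true CTR $s$, and an underrated slot with weight $r$ and true CTR $1$. An agent who divides all her time between them so as to have level $q$ gets $\Phi_q(r,s)$ true clicks per round.

\begin{claim}\label{clm:ineq}
Let $p$ and $R$ be as in (\ref{eq:R}). If $rs=1/D$, then $\Phi_p(r,s)\ge R$. If $1<D<\infty$ and $p<1$, then equality holds for some $r,s\in(0,1)$ with $rs=1/D$.
\end{claim}

\begin{proof}
Write $\Phi=\Phi_p(r,s)$. Expanding the definition gives
\begin{equation}\label{eq:phi}
(1-r)\Phi=ps+1-p-1/D .
\end{equation}
Since $r\Phi+ps\ge2\sqrt{\Phi p/D}$, it follows that $(\sqrt\Phi-\sqrt{p/D})^2\ge(1-p)(1-1/D)$. As $\Phi\ge s\ge p/D$, we conclude that $\Phi\ge R$.

For equality take $r=\sqrt{p/(DR)}$ and $s=\sqrt{R/(Dp)}$. Here $r<1$ because $R>p/D$, and $s<1$ because $R\le p$ and $D>1$. We have $rR=ps=\sqrt{Rp/D}$, and (\ref{eq:R}) gives $R-2\sqrt{Rp/D}=1-p-1/D$. So $R$ solves the linear equation (\ref{eq:phi}), and $\Phi=R$.
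\end{proof}

\subsection{When CTR is Separable}
\label{ssec:sep}

Fix $w$ and $\mu$, let $D=D(w,\mu)$, and let $p$ and $R$ be as in (\ref{eq:R}). We shall serve the agents one at a time. A vector $c\in[0,1]^m$ records the share of each slot that is still free.

The \emph{greedy bundle} of agent $i$ takes $\min\{p,|c|\}$ units from $c$, in decreasing order of $w_{ij}$. Ties are broken in favour of larger $\mu_{ij}$, and then by index. The level of this bundle is
\[
\Lambda_i(c)=\max\{w_i\cdot z:\ 0\le z\le c,\ |z|\le p\},
\]
which is nondecreasing in $c$. The greedy bundle may consist of overrated slots. However, it leaves at least $1-p$ of the agent's time unused, and this is enough to improve it without changing its level.

\begin{proposition}\label{prop:exchange}
Let $\tau\ge0$ and $H=\{j:\mu_{ij}\ge\tau\}$, and suppose $\sum_{j\in H}c_j\ge1$. Then there is a vector $x$ with
\[
0\le x\le c,\qquad p\le|x|\le1,\qquad w_i\cdot x=\Lambda_i(c),\qquad \mu_i\cdot x\ge R\,\tau .
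\]
\end{proposition}

\begin{proof}
Let $z$ be the greedy bundle, so that $|z|=p$. Let $z^H$ be its restriction to $H$, and put $a=|z^H|$. If $a=p$, then $x=z$ works, because $R\le p$. So assume $a<p$, which implies $\tau>0$.

\step{1} We choose what to exchange. The vector $c-z$ has mass at least $1-a$ on $H$. Pick $y$ supported on $H$ with $0\le y\le c-z$ and $|y|=1-a$. Define the probability vectors
\[
u=\frac{z-z^H}{p-a},\qquad u'=\frac{y}{1-a}.
\]
Suppose $u_j>0$ and $u'_{j'}>0$. Then $\mu_{ij}<\tau\le\mu_{ij'}$. The greedy bundle took some of $j$ and left some of $j'$, so the tie-breaking rule forces $w_{ij}>w_{ij'}$. Hence $(j,j')$ is an inversion, and $w_{ij'}\mu_{ij}\ge w_{ij}\tau/D$. Averaging these inequalities with weights $u_ju'_{j'}$ gives
\[
r:=\frac{w_i\cdot u'}{w_i\cdot u}\in(0,1),\qquad s:=\frac{\mu_i\cdot u}{\tau}\in[0,1),\qquad rs\ge\frac1D .
\]

\step{2} We make the exchange. Put
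\[
\xi=\min\Big\{\frac{p-a}{r},\ \frac{1-p}{1-r}\Big\},\qquad x=z^H+(p-a-r\xi)\,u+\xi\,u' .
\]
Then $x\ge0$, $w_i\cdot x=w_i\cdot z$ and $|x|=p+(1-r)\xi\in[p,1]$. Also
\[
\xi=r\xi+(1-r)\xi\le(p-a)+(1-p)=1-a,
\]
so $x\le z+y\le c$.

\step{3} We count the true clicks. We have $\mu_i\cdot x/\tau\ge a+s(p-a-r\xi)+\xi$. If $\xi=(p-a)/r$, this is at least $p\ge R$. Otherwise $\xi=(1-p)/(1-r)$, and so $p-r\xi=1-\xi$. Let $s'=1/(Dr)\le s$. Then
\[
a+s(p-a-r\xi)+\xi\ \ge\ s'(1-\xi)+\xi\ =\ \Phi_p(r,s')\ \ge\ R
\]
by Claim \ref{clm:ineq}.
\end{proof}

\begin{theorem}\label{thm:sep}
For every positive pre-estimate $w$ there is a deterministic $w$-truthful mechanism such that, for every separable $\mu$ and every $b$,
\[
\SW_T(b,\mu)\ge R\big(D(w,\mu),\lambda\big)\cdot T\cdot\OPT(b,\mu)-O\big(T^{2/3}(\ln T)^{1/3}\big).
\]
The mechanism knows neither $\mu$ nor $D(w,\mu)$, and the hidden constant depends only on $k$ and $m$.
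\end{theorem}

\begin{proof}
The separable matrices form a compact set, and $R$ is nonincreasing in $D$. By Claim \ref{clm:tomech} it suffices to give a suitable fractional rule for a known matrix $\mu_{ij}=\alpha_i\beta_j$. Step 1 defines the rule. Steps 2, 3 and 4 check feasibility, monotonicity and welfare.

\step{1} Let $\beta_{(1)}\ge\dots\ge\beta_{(m)}$ be the sorted slot effects. Order the agents as $i_1,\dots,i_k$ by decreasing $b_i\alpha_i$, breaking ties by index. Start with $c=(1,\dots,1)$ and serve them in this order. If $n\le m$, agent $i_n$ receives the bundle of Proposition \ref{prop:exchange} with $\tau=\alpha_{i_n}\beta_{(n)}$, selected as a fixed function of $(i_n,n,c)$. If $n>m$, she receives her greedy bundle. In both cases her bundle is subtracted from $c$.

The proposition does apply. The set $H$ contains at least $n$ slots, and the earlier agents have used at most $n-1$ units in total.

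\step{2} Every agent takes at most one unit, and at least $\min\{p,|c|\}$. Since $kp\ge m$, nothing is left at the end. So the result is a fractional allocation.

\step{3} The level of agent $i$ is $\Lambda_i(c)$, where $c$ is the capacity left at her turn. If she raises her bid, the agents ahead of her form an initial segment of those who were ahead of her before, and they receive the same bundles as before. So $c$ does not decrease in any coordinate, and her level does not decrease.

\step{4} The first $m$ agents contribute at least $R\sum_{n\le m}b_{i_n}\alpha_{i_n}\beta_{(n)}$. By the rearrangement inequality this equals $R\cdot\OPT(b,\mu)$.
\end{proof}

\subsection{When One Slot is Misjudged}
\label{ssec:lower}

Two forces push up the level of an agent with a small bid. The slots have to be given to somebody, and small bidders have to be served when nobody else is present. These forces give the two terms in the definition of $p$. An agent keeps her level when she raises her bid, and this limits the time she can spend in an underrated slot.

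\begin{theorem}\label{thm:lower}
Let $2\le m\le k$ and $1<D<\infty$. There are matrices $w$ and $\mu$ with $D(w,\mu)=D$ on which every $w$-truthful mechanism has ratio at most
\[
R(D,\lambda)+\frac{\sqrt D}{m}.
\]
This holds even for randomized mechanisms that know $\mu$. Both matrices have identical rows, so $\mu$ is separable, and $w_{i1}\ge\dots\ge w_{im}$.
\end{theorem}

\begin{proof}
We shall choose $r,s\in(0,1)$ with $rs=1/D$. For every agent let
\[
w_i=(1,\dots,1,r),\qquad \mu_i=(s,\dots,s,1).
\]
The distortion is $D$. Suppose a $w$-truthful mechanism has ratio $\gamma$. Fix $\eta\in(0,1)$, and let $x$ be the rule given by Claim \ref{clm:torule} on $B=\{0,\eta,1\}^k$. Step 1 converts a high level into a bound on $\gamma$. Steps 2 and 3 find such a level in the two cases of (\ref{eq:R}).

\step{1} Suppose agent $i$ has level at least $q$ at some $b\in\{0,\eta\}^k$. Raise her bid to $1$, and let $y$ be her new share of slot $m$. Her new level is at most $1-(1-r)y$, and by monotonicity it is at least $q$. So $y\le(1-q)/(1-r)$. She gets at most $s+(1-s)y$ true clicks per round. The other agents contribute at most $m\eta$, while $\OPT\ge1$. Hence
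\begin{equation}\label{eq:raise}
\gamma\le\Phi_q(r,s)+m\eta .
\end{equation}

\step{2} Suppose $\lambda>(1+D^{-1/2})/2$, so that $p=\lambda$. Let all agents bid $\eta$. Every slot is filled, so the levels sum to $m-1+r$. Some agent therefore has level at least $\lambda-(1-r)/k$. Applying (\ref{eq:raise}) and letting $\eta\to0$ gives
\[
\gamma\le\Phi_\lambda(r,s)+1/k .
\]
If $\lambda<1$, choose $r$ and $s$ as in the equality case of Claim \ref{clm:ineq}. Then $\gamma\le R+1/k$. If $\lambda=1$, then $\Phi_1(r,s)=s$ and $R=1/D$. Choose $s\in(1/D,1)$ with $s\le1/D+(\sqrt D-1)/m$, and let $r=1/(Ds)$. Then $\gamma\le R+\sqrt D/m$.

\step{3} Suppose $\lambda\le(1+D^{-1/2})/2$, and choose $r=s=D^{-1/2}$. Then $R=(1+s)/2$. Let $m$ agents bid $\eta$ and the others bid $0$. Let $Y$ be the total share of slots $1,\dots,m-1$ held by these $m$ agents. The welfare is at most $\eta(sY+1)$, while $\OPT\ge\eta sm$. So $Y\ge\gamma m-\sqrt D$, and some agent has level at least $q=\gamma-\sqrt D/m$. Since $\Phi_q(s,s)=1+s-q$, letting $\eta\to0$ in (\ref{eq:raise}) gives $2\gamma\le1+s+\sqrt D/m$.
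\end{proof}

\subsubsection*{Implications for Regret}

Fix $\lambda$ and consider the separable instances of distortion at most $D$. By Theorems \ref{thm:sep} and \ref{thm:lower}, the best ratio that can be guaranteed tends to $R(D,\lambda)$ as $m\to\infty$. The case $D=\infty$ follows by continuity. Neither randomization nor advance knowledge of $\mu$ improves this limit. Since $R<1$ for $D>1$, any distortion above $1$ makes the worst case regret linear once there are enough slots.

A variable number of displayed slots is proposed as an extension in \cite{DGN}. Suppose that any slot may be left empty. Step 1 and the instance of Step 3 never use that the slots are filled, so the bound $(1+D^{-1/2})/2+\sqrt D/m$ holds for every $k\ge m$. Conversely, empty slots can be simulated by $m$ extra agents with zero bids and zero CTRs, which brings the load down to at most $1/2$. The limiting ratio for separable CTRs is then $(1+D^{-1/2})/2$ at every load.

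\subsection{When the Allocation is Weakly Pointwise Monotone}
\label{ssec:pointwise}

The mechanism of Theorem \ref{thm:sep} controls only the total of an agent's believed clicks. We now show that controlling her slot in every round is much more costly.

\begin{theorem}\label{thm:pointwise}
For every $1<D<\infty$ and $\delta>0$ there is an $m$ with the following property. For every $k\ge m$ there is an instance $(w,\mu)$, with $\mu$ separable, $w_{i1}>\dots>w_{im}$ and $D(w,\mu)\le D$, on which every weakly pointwise monotone mechanism has ratio at most
\[
\frac{1}{1+\ln D}+\delta .
\]
\end{theorem}

\begin{proof}
Step 1 gives the instance and a distribution on bids. Step 2 bounds the expected welfare of the mechanism, and Step 3 bounds the expected optimum.

\step{1} For $E\in(1,D)$ and a positive integer $L$, let $S=1+L(1-E^{-1/L})$. Since $S\to1+\ln E$ as $L\to\infty$, we can fix $E$ and $L$ so that $1/S<1/(1+\ln D)+\delta$.

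Let $Q$ be a large integer. The slots form consecutive groups $0,1,\dots,L$, starting from slot $1$. Group $\ell$ has $n_\ell=Q^{L+1-\ell}$ slots, each with true CTR $\beta_\ell=E^{(\ell-L)/L}$ for every agent. Let $m=\sum_\ell n_\ell$. Let $w_{ij}$ decrease strictly in $j$ within the interval $[E/D,1]$. The distortion is then at most $D$.

Put $d_L=1$ and $d_\ell=1/\beta_\ell-1/\beta_{\ell+1}$ for $\ell<L$. Then
\[
\sum_{\ell\ge h}d_\ell=\frac1{\beta_h},\qquad \sum_\ell d_\ell\beta_\ell=S .
\]
For large $Q$, the numbers $u_\ell=d_\ell/n_\ell$ lie in $(0,1]$ and increase with $\ell$. Each of the agents $1,\dots,m$ independently bids $u_\ell$ with probability $n_\ell/m$. The others bid $0$. Given a weakly pointwise monotone mechanism of ratio $\gamma$, apply Claim \ref{clm:torule} to the support of this distribution.

\step{2} Let $y_{\ell h}$ be the expected total share of group $h$ held by agent $i$, conditional on $b_i=u_\ell$ and averaged over $i\le m$. The expected welfare per round is $\sum_\ell d_\ell\sum_h\beta_hy_{\ell h}$. The capacity of group $h$ gives $n_\ell y_{\ell h}\le n_h$. So $y_{\ell h}\le1/Q$ for $h>\ell$, and the terms with $h>\ell$ contribute at most $LD/Q$.

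Let $F_{\ell h}=\sum_{h'\le h}y_{\ell h'}$. By Claim \ref{clm:torule}(ii) and the independence of the bids, $F_{\ell h}$ is nondecreasing in $\ell$. Summation by parts gives
\[
\sum_{h\le\ell}\beta_hy_{\ell h}=\beta_\ell F_{\ell\ell}-\sum_{h<\ell}(\beta_{h+1}-\beta_h)F_{\ell h}\le\beta_\ell F_{\ell\ell}-\sum_{h<\ell}(\beta_{h+1}-\beta_h)F_{hh}.
\]
Multiply by $d_\ell$ and sum over $\ell$. For $h<L$ the coefficient of $F_{hh}$ is $d_h\beta_h-(\beta_{h+1}-\beta_h)/\beta_{h+1}=0$. What remains is $F_{LL}\le1$. So the expected welfare per round is at most $1+LD/Q$.

\step{3} Let $Z_\ell$ be the number of agents who bid $u_\ell$. It has mean $n_\ell\ge Q$ and variance at most $n_\ell$, so $\mathbb E\min\{Z_\ell,n_\ell\}\ge n_\ell(1-Q^{-1/2})$. Placing as many of these agents as possible in group $\ell$ shows that $\mathbb E\,\OPT\ge S(1-Q^{-1/2})$. Therefore
\[
\gamma\le\frac{1+LD/Q}{S(1-Q^{-1/2})},
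\]
which is below the stated bound for large $Q$.
\end{proof}

\subsubsection*{Implications for the Characterization}

Take $k\ge2m$ in Theorem \ref{thm:pointwise}. On the same instances, the mechanism of Theorem \ref{thm:sep} has ratio at least $(1+D^{-1/2})/2$. This exceeds $1/(1+\ln D)$ by a factor that grows without bound with $D$. So weak pointwise monotonicity is not necessary for $w$-truthfulness, contrary to the statement of Proposition 3.2 in \cite{DGN}.

The argument given there takes the first round with a violation to be the last round of the auction, and so overlooks compensation in other rounds. This already matters for $k=m=T=2$. Give agent $1$ the slots $1,2$ in that order if $b_1\ge1/2$, and in the opposite order otherwise. Nobody's believed clicks depend on the bids, so the rule is $w$-truthful with zero payments. Yet a higher bid gives agent $1$ a lower slot in round $2$.

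\subsection{Unknown and Unconstrained CTRs}
\label{ssec:general}

Without separability, different slots rank the agents differently, and there is no single order in which to serve them. We replace the serial procedure by a stable matching, and use two published facts.

First, every one-to-one market with strict preferences has a stable matching that all agents weakly prefer to every other stable matching \cite{GS}. Second, this agent-optimal stable matching \emph{respects improvements} \cite{BS}. That is, if one agent moves weakly up in the ranking of every slot and nothing else changes, she receives an outcome that she weakly prefers to her old one.

\begin{theorem}\label{thm:general}
For every positive pre-estimate $w$ there is a deterministic $w$-truthful mechanism such that, for every $\mu\in[0,1]^{k\times m}$ and every $b$,
\[
\SW_T(b,\mu)\ge\max\Big\{\frac1{D(w,\mu)},\ \frac{1-\lambda}3\Big\}\cdot T\cdot\OPT(b,\mu)-O\big(T^{2/3}(\ln T)^{1/3}\big).
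\]
The hidden constant depends only on $k$ and $m$.
\end{theorem}

\begin{proof}
By Claim \ref{clm:tomech} we may assume that $\mu$ is known, and use the better of two $w$-monotone fractional rules. Step 1 gives a rule with guarantee $1/D$. Steps 2 and 3 give a rule with guarantee $(1-\lambda)/3$.

\step{1} Assume $D<\infty$. Let $\mu^+_{ij}$ be the largest of $\mu_{ij}$ and the numbers $\mu_{ij'}$ with $w_{ij'}<w_{ij}$. Then $\mu\le\mu^+\le D\mu$, and $w_{ij}>w_{ij'}$ implies $\mu^+_{ij}\ge\mu^+_{ij'}$. Treat the absence of a slot as having $w_{ij}=\mu_{ij}^+=0$. Choose an assignment that maximizes $\val(b,\mu^+,\cdot)$, breaking ties by a fixed order on the assignments. Its true welfare is at least $\OPT(b,\mu)/D$.

Let $x$ and $x'$ be the assignments chosen at two bids $b_i<b_i'$. Adding their optimality conditions gives $\mu_i^+\cdot x_i'\ge\mu_i^+\cdot x_i$. If the inequality is strict, then $w_i\cdot x'_i\ge w_i\cdot x_i$. If it is an equality, then both assignments are optimal at both bids, and the tie-breaking rule gives $x=x'$. So the rule is $w$-monotone.

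\step{2} Fix a set $J$ of agents. We define a rule that reads only their bids and may leave capacity unused. Agent $i\in J$ ranks the slots by $w_{ij}$, and slot $j$ ranks the agents of $J$ by $b_i\mu_{ij}$. Ties are broken by index, and every partner is acceptable. Let $\sigma$ be the agent-optimal stable matching. Put $\ell_i=w_{i\sigma(i)}$, with $\ell_i=0$ if $i$ is unmatched. Let $\sigma^*$ be a matching of largest true welfare between $J$ and the slots, with fixed tie-breaking.

Call agent $i$ \emph{covered} if she is matched in $\sigma^*$ and $w_{i\sigma^*(i)}\le\ell_i$. A covered agent is also matched in $\sigma$, and $r_i=w_{i\sigma^*(i)}/\ell_i$ lies in $(0,1]$. With $e_j$ the unit vector of slot $j$, let
\[
x_i=\begin{cases}
\frac13\,e_{\sigma^*(i)}+\frac{2-r_i}{3}\,e_{\sigma(i)} & \text{if $i$ is covered,}\\[2pt]
\frac23\,e_{\sigma(i)} & \text{if $i$ is matched in $\sigma$ but not covered,}\\[2pt]
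0&\text{otherwise.}
\end{cases}
\]
All row and column sums are at most $1$. In each case the level of agent $i$ is $\frac23\ell_i$. This is nondecreasing in $b_i$, because $\sigma$ respects improvements.

Every pair of $\sigma$ receives a share of at least $1/3$. In addition, every covered agent receives $1/3$ of her slot in $\sigma^*$. Now let $i$ be an uncovered agent with $\sigma^*(i)=j$. She strictly prefers $j$ to her outcome in $\sigma$. By stability, $\sigma$ gives $j$ to an agent $i'$ with $b_{i'}\mu_{i'j}\ge b_i\mu_{ij}$. Distinct agents $i$ have distinct slots $j$, so the welfare of $\sigma$ is at least the contribution of the uncovered agents to $\sigma^*$. Hence the welfare of $x$ is at least one third of that of $\sigma^*$.

\step{3} Let $F$ be a set of $m$ cyclically consecutive agents. Run Step 2 on its complement $J$, and divide the unused capacity of each slot equally among the agents of $F$. Each of them receives at most one unit, and her share does not depend on her bid. So this is a $w$-monotone fractional rule. Average it over the $k$ cyclic shifts of $F$. Each agent belongs to $J$ in a fraction $1-\lambda$ of the shifts. Restricting an optimal assignment to $J$ shows that the average welfare of $\sigma^*$ is at least $(1-\lambda)\OPT(b,\mu)$. The averaged rule therefore has guarantee $(1-\lambda)/3$.
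\end{proof}

\subsubsection*{Comparison with the Limit}

Let $f=\max\{1/D,(1-\lambda)/3\}$. Since $p\ge\lambda$,
\[
R\le\big(D^{-1/2}+\sqrt{1-\lambda}\big)^2\le(1+\sqrt3)^2f\le8f .
\]
Theorem \ref{thm:lower} applies to unconstrained CTRs as well. So, as $m\to\infty$, their optimal guarantee is of order $1/D+1-\lambda$, and it tends to exactly $1/D$ when $k=m$. If the pre-estimate has no inversion, Theorem \ref{thm:general} gives regret $\tilde O(T^{2/3})$ against the full optimum, however inaccurate the pre-estimate is otherwise.

\section{Numerical Illustration}
\label{sec:num}

Take $k=4$ and $m=2$, with $w_i=(1,\frac12)$ and $\mu_i=(\frac12,1)$ for every agent. Then $D=4$ and $p=R=\frac34$. The greedy bundle of the highest bidder is $(\frac34,0)$, which brings only $\frac38$ of a click per round. Proposition \ref{prop:exchange} replaces it by $(\frac12,\frac12)$, which has the same level and twice as many true clicks. The next two agents receive $(\frac12,\frac14)$ and $(0,\frac14)$, and the last receives nothing. Both slots are full, and the levels $\frac34,\frac58,\frac18,0$ decrease with rank.

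Table \ref{tab:values} evaluates the bounds of Section 3. Its entries come from the formulas and involve no simulation. A small surplus of advertisers already has a large effect. At $D=4$, lowering the load from $1$ to $0.9$ more than doubles the optimal guarantee.

\begin{table}[htb]
\centering\small
\begin{tabular}{|c|cccc|c|}
\hline
 & \multicolumn{4}{c|}{$R(D,\lambda)$} & \\
$D$ & $\lambda\le0.5$ & $\lambda=0.8$ & $\lambda=0.9$ & $\lambda=1$ & $1/(1+\ln D)$\\
\hline
$2$ & 0.854 & 0.854 & 0.800 & 0.500 & 0.591\\
$4$ & 0.750 & 0.696 & 0.560 & 0.250 & 0.419\\
$16$ & 0.625 & 0.431 & 0.295 & 0.063 & 0.265\\
$\infty$ & 0.500 & 0.200 & 0.100 & 0 & 0\\
\hline
\end{tabular}
\caption{The optimal guarantee for separable CTRs as $m\to\infty$, and the bound of Theorem \ref{thm:pointwise}}
\label{tab:values}
\end{table}

\section{Conclusion}
\label{sec:con}

We have studied the welfare of MAB mechanisms in the pre-estimate setting of \cite{DGN}. A pre-estimate that orders the slots correctly permits sublinear regret, while one that does not can force a constant fractional loss. For separable CTRs and many slots, the best possible guarantee is exactly $R(D,\lambda)$, and a deterministic mechanism attains it. When $k\ge2m$ and the distortion is large, weakly pointwise monotone mechanisms fall short of it by an unbounded factor.

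The main open question is whether $R(D,\lambda)$ can also be attained without separability. For unbounded distortion and vanishing load, our results place the optimal guarantee between $1/3$ and $1/2$. We have not tried to optimize the additive term. Finally, as in \cite{DGN}, our agents keep their pre-estimate throughout, and our payments are individually rational only with respect to it. It would be interesting to know how much of the loss remains when agents revise their beliefs during the auction.

\end{document}
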